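# Sharp Limits of Regularized Centering in Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized emphatic temporal-difference learning (RETD) centers the emphatic TD error with an auxiliary scalar that is damped by a parameter $c$. It is intended to retain the approximation geometry of emphatic TD (ETD) and to gain stability as $c$ grows. We determine limits on both properties for linear prediction in finite Markov decision processes.

In the behavior-weighted norm, we find the exact best-case ratio between the fixed-point errors of RETD and ETD for every discount $\gamma\in(0,1)$ and every $c\ge0$. Centering never halves the mean squared error. In the emphatic norm, for $\gamma\ge0.9$ and $c\ge2$, we obtain the exact best-case and worst-case ratios from a single cubic equation. In this range they tend to one if and only if $c\sqrt{1-\gamma}\to\infty$. For $c\ge1$ we also compute the worst-case approximation factor of RETD, which is strictly worse than that of ETD. Finally, for any two disjoint compact subsets of $[0,1)$ and all $\gamma$ close enough to one, we construct a problem whose mean dynamics are stable for $c$ in the first set and unstable for $c$ in the second.

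## 1 Introduction

An off-policy prediction method needs stable dynamics and an accurate fixed point. Ordinary TD with linear features can lack both: it may diverge, and its fixed point may be arbitrarily worse than the best approximation (Kolter, 2011). ETD repairs the mean dynamics by reweighting states with a follow-on trace (Sutton et al., 2016). Hallak et al. (2016, Corollary 1) proved that its error in the emphatic norm is at most $\sqrt H$ times the best possible, where $H=1/(1-\gamma)$. Scherrer (2010) studied TD fixed points as oblique projections, and Amortila et al. (2023) studied optimal approximation factors for off-policy estimation.

Chen et al. (2026) add centering to ETD. Their first method, CETD, subtracts a running mean of the emphatic TD error, and its key matrix can be indefinite. Their second method, RETD, damps the running mean with a parameter $c$. They show that its key matrix is positive definite for $c\ge\gamma/(1-\gamma)$. They also argue that RETD preserves the emphatic geometry, that larger $c$ improves stability, and that the useful values of $c$ are intermediate. They give no error bound for the RETD fixed point.

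We ask what can be guaranteed as $c$ varies. For accuracy, we compare RETD with ETD on the same problem. Separate worst-case bounds for the two methods cannot settle this comparison, because their bad instances may differ.

For stability, the closest work concerns other rank-one modifications of TD-type matrices (Bierkens and Ran, 2014; Sakha et al., 2026). In particular, Antrobius and Zhang (2026) exhibit a differential TD problem in which stability is lost and then regained as a parameter increases. Multiple stability intervals are also familiar for general feedback systems (Gryazina and Polyak, 2006). We show that arbitrary patterns occur under the constraints that emphatic weighting imposes.

We prove four results. First, we determine how much centering can help in the behavior-weighted norm. Even when $c$ is tuned with full knowledge of the problem, the root mean squared error falls by a factor less than $\sqrt2$. Second, for $\gamma\ge0.9$ and $c\ge2$, we determine how much it can help or hurt in the emphatic norm. The critical scale is $c\asymp\sqrt H$. Far below it RETD can be much better or much worse than ETD, and far above it their errors nearly coincide. Third, for $c\ge1$ we compute the worst-case approximation factor and show that it exceeds $\sqrt H$. Fourth, for discounts near one, we realize any prescribed stability pattern on two disjoint compact subsets of $[0,1)$. Three features are the fewest for which increasing $c$ can destroy stability.

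## 2 Preliminaries

A *problem* consists of a finite MDP with discount $\gamma\in(0,1)$, a target policy $\pi$, a behavior policy $\mu$ that covers $\pi$ and induces an ergodic chain, and a feature matrix $\Phi$ of full column rank. Write $P_\pi,r_\pi,v_\pi$ for the target transition matrix, reward and value function, and $d_\mu$ for the stationary behavior distribution. The emphatic weights are $f=(I-\gamma P_\pi^\top)^{-1}d_\mu$, with $F=\operatorname{diag}(f)$.

For functions on states, let
$$
\langle v,v'\rangle=v^\top Fv',\qquad 
\langle v,v'\rangle_\mu=v^\top\operatorname{diag}(d_\mu)v',\qquad 
\bar v=d_\mu^\top v .
$$
The corresponding norms are the emphatic norm $\|\cdot\|$ and the behavior norm $\|\cdot\|_\mu$. We abbreviate
$$
a=\sqrt\gamma,\qquad \sigma=\sqrt{1-\gamma},\qquad \eta=\frac1{1+c},\qquad 
T=aP_\pi,\qquad L=I-\gamma P_\pi=I-aT .
$$

Jensen's inequality and the identity $\gamma f^\top P_\pi=f^\top-d_\mu^\top$ give the following inequality of Hallak et al. (2016, proof of Theorem 1):
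$$
\|Tv\|^2+\|v\|_\mu^2\le\|v\|^2. \tag{1}
$$
We often combine it with $\bar v^2\le\|v\|_\mu^2$. Since $(1-\sigma)(1+\sigma)=a^2$, we have $2a\langle v,Tv\rangle\le(1-\sigma)\|v\|^2+(1+\sigma)\|Tv\|^2$. Hence (1) implies
$$
\langle v,Lv\rangle\ge\tfrac{1+\sigma}{2}\,\|v\|_\mu^2. \tag{2}
$$

The ETD fixed point is the unique $v_{\rm ETD}\in\operatorname{span}\Phi$ such that $L(v_\pi-v_{\rm ETD})$ is orthogonal to $\operatorname{span}\Phi$ in the emphatic inner product.

## 3 The Fixed Point of Regularized Emphatic Learning

Let $\delta_t$ be the TD error, $\rho_t$ the importance ratio, and $F_t=1+\gamma\rho_{t-1}F_{t-1}$ the follow-on trace. For $c\ge0$, RETD performs
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t(F_t\rho_t\delta_t-\omega_t)\phi(S_t),\\
\omega_{t+1}&=\omega_t+\alpha_t\bigl(F_t\rho_t\delta_t-(1+c)\omega_t\bigr).
\end{aligned}
$$
CETD is the case $c=0$. The mean ODE is (Chen et al., 2026)
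$$
\frac{d}{dt}\begin{bmatrix}\theta\\ \omega\end{bmatrix}
=\begin{bmatrix}\Phi^\top Fr_\pi\\ f^\top r_\pi\end{bmatrix}
-G(c)\begin{bmatrix}\theta\\ \omega\end{bmatrix},
\qquad
G(c)=\begin{bmatrix}\Phi^\top FL\Phi&\Phi^\top d_\mu\\ d_\mu^\top\Phi&1+c\end{bmatrix}. \tag{3}
$$
We call a matrix *stable* if all its eigenvalues have positive real part, and *unstable* if some eigenvalue has negative real part.

Put
$$
\kappa=\frac{2}{(1+\sigma)(1+c)}\in(0,2).
$$
For $v=\Phi\theta$, minimizing the quadratic form of $G(c)$ over $\omega$ leaves $\langle v,Lv\rangle-\eta\bar v^2$. By (2), $G(c)$ is therefore positive definite whenever $\kappa<1$. In particular, the equilibrium is unique and stable for $c\ge1$.

### 3.1 The error equations of RETD

Let $(\theta_c,\omega_c)$ be any equilibrium of (3), and define
$$
x=v_\pi-v_{\rm ETD},\qquad y=v_\pi-\Phi\theta_c,\qquad u=y-x\in\operatorname{span}\Phi .
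$$
Thus $x$ is the ETD error and $y$ is the RETD error. Since $r_\pi=Lv_\pi$ and $f^\top L=d_\mu^\top$, the last row of (3) gives $\omega_c=\eta\bar y$. The other rows give
$$
\langle v,Ly\rangle=\eta\,\bar v\,\bar y\qquad\text{for all }v\in\operatorname{span}\Phi. \tag{4}
$$
Testing both fixed-point equations against $u$ yields
$$
\langle u,Lx\rangle=0,\qquad \langle u,Lu\rangle=\eta\,\bar u\,\bar y. \tag{5}
$$

### 3.2 A two-state example

Take two states and two actions, where action $i$ leads to state $s_i$. The behavior policy is uniform, and the target policy always moves to $s_2$. Let $\Phi=[0,1]^\top$ and $r_\pi=[1,0]^\top$. Then
$$
v_\pi=[1,0]^\top,\qquad f=\tfrac12\bigl[1,\ (1+\gamma)H\bigr]^\top .
$$
ETD returns $\theta=0$, which is the best approximation. The matrix $G(c)$ is positive definite for every $c\ge0$, and solving (3) gives
$$
\theta_c=-\frac1{2(1+\gamma)(1+c)-1},\qquad
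\frac{\|y\|_\mu^2}{\|x\|_\mu^2}=1+\theta_c^2,\qquad
\frac{\|y\|^2}{\|x\|^2}=1+(1+\gamma)H\theta_c^2 .
$$
Centering passes part of the unavoidable error at $s_1$ to $s_2$, where the target policy stays. For large $c$, the relative increase in squared error has order $1/c^2$ in the behavior norm and $H/c^2$ in the emphatic norm.

## 4 Theoretical Analysis

We call an error bound *sharp* at $(\gamma,c)$ if its constant is approached by problems with that discount, two actions, one feature and positive definite $G(c)$.

**Theorem 1 (Behavior norm).** *For all $\gamma\in(0,1)$ and $c\ge0$, every RETD equilibrium satisfies*
$$
\|y\|_\mu\ge\sqrt{1-\kappa/4}\;\|x\|_\mu .
$$
*If $\kappa<1$, then also $\|y\|_\mu\le\|x\|_\mu/(1-\kappa)$. Both bounds are sharp.*

Since $\kappa<2$, no choice of $c$ halves a nonzero mean squared error.

For the emphatic norm, consider the equation
$$
\frac1{1-\sigma\xi}+\frac{\xi}{\sigma(\xi^2-1)}=2(1+c), \tag{6}
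$$
which is cubic in $\xi$ after clearing denominators. On $(-1,0)$ its left side decreases strictly from $+\infty$ to $1$, so it has a unique root there. Call that root $-R_-$. Let $R_+$ be the smallest root in $(1,1/\sigma)$, when there is one.

**Theorem 2 (Emphatic norm).** *For all $\gamma\in(0,1)$ and $c\ge0$, every RETD equilibrium satisfies*
$$
R_-\|x\|\le\|y\|\le R_+\|x\|,
$$
*where the upper bound applies whenever $R_+$ exists. If $\gamma\ge0.9$ and $c\ge1/2$, the lower bound is sharp. If $\gamma\ge0.9$ and $c\ge2$, then $R_+$ exists and the upper bound is sharp.*

**Corollary 3 (The critical scale).** *For $\gamma\ge0.9$ and $c\ge2$,*
$$
\frac{\sqrt H}{2c+2}<\Bigl|R_\pm-\frac1{R_\pm}\Bigr|<\frac{\sqrt H}{2c}.
$$
*Along any sequence of such parameters, the worst-case ratio $R_+$ stays bounded if and only if $c=\Omega(\sqrt H)$. Each of $R_+$ and $R_-$ tends to one if and only if $c/\sqrt H\to\infty$.*

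Since $|\log R|\le|R-1/R|/2$, for $\gamma\ge0.9$ the condition $c\ge\gamma/(1-\gamma)$ of Chen et al. gives
$$
|\log R_\pm|<\frac{\sqrt{1-\gamma}}{4\gamma}.
$$
Under that condition, any gain in fixed-point accuracy over ETD vanishes as the horizon grows.

We next compare RETD with the best approximation $\Pi_Fv_\pi$, the emphatic projection of $v_\pi$ onto $\operatorname{span}\Phi$.

**Theorem 4 (Worst-case approximation factor).** *For all $\gamma\in(0,1)$ and $c\ge1$,*
$$
\sup\frac{\|y\|^2}{\|v_\pi-\Pi_Fv_\pi\|^2}
=1+\max_{|t|\le1}\frac{(1-t^2)(a-\eta t)^2}{\bigl(1-at-\eta(1-t^2)\bigr)^2}>H,
$$
*where the supremum is over problems with $v_\pi\notin\operatorname{span}\Phi$.*

The corresponding supremum for ETD is at most $H$, by the bound of Hallak et al. quoted in Section 1.

*Proof sketch for Theorems 1, 2 and 4.* Each bound involves only two vectors, and follows by combining (4) or (5) with (1). For sharpness, we show that every matrix and vector satisfying the analogue of (1) can be approximated inside finite MDPs. We then construct explicit equality cases. Appendix A contains the complete proofs.

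Our last result concerns stability. Once $G(c)$ is positive definite, it remains so for all larger $c$. Stability has no such monotonicity.

**Theorem 5 (Arbitrary stability patterns).**

1. *Let $\mathcal C_s$ and $\mathcal C_u$ be disjoint compact subsets of $[0,1)$. For every $\gamma$ sufficiently close to one, there is a two-action problem such that $G(c)$ is stable for all $c\in\mathcal C_s$ and unstable for all $c\in\mathcal C_u$.*
2. *For $\mathcal C_s=\{0\}$ and $\mathcal C_u=[0.1,0.5]$, three features suffice.*
3. *With at most two features and any $\gamma\in(0,1)$, stability at some $c\ge0$ implies stability at every larger $c$.*

Thus the regularizer can destabilize a stable instance of CETD. Moreover, stability at finitely many tested values in $[0,1)$ implies nothing, in general, about another value in that interval. The interval cannot be enlarged, because $G(c)$ is stable for $c\ge1$.

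*Proof sketch.* For small features, stability depends on whether $\eta$ lies in the image of the right half-plane under a rational function. We shape this image with a conformal map onto a comb whose teeth cross the real axis at prescribed places. The Kalman–Yakubovich–Popov lemma converts the function into a matrix compatible with (1), which we then approximate by an MDP. Appendix B contains the complete proof.

## 5 Numerical illustrations

### 5.1 Values of the sharp constants

The table lists the extreme ratios of RETD error to ETD error, rounded from Theorems 1 and 2.

| $\gamma$ | $c$ | Behavior norm, best | Behavior norm, worst | Emphatic norm, best | Emphatic norm, worst |
|---|---|---|---|---|---|
| 0.9 | 9 | 0.981 | 1.179 | 0.921 | 1.089 |
| 0.99 | 99 | 0.998 | 1.019 | 0.975 | 1.025 |
| 0.99 | 2 | 0.92 | 2.54 | 0.42 | 2.54 |
| 0.9999 | 2 | 0.91 | 2.94 | 0.05 | 21.2 |

The first row is the setting of the two-state experiments of Chen et al. At these parameters, centering lowers the behavior-norm error of the fixed point by less than 2% on every problem. On their new two-state task, solving the fixed-point equations gives behavior-norm errors of $2.92$ for ETD and $2.99$ for RETD. The advantage over ETD that they measure there therefore does not come from a better fixed point.

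### 5.2 Scope and limitations

Our results concern equilibria and mean dynamics. They do not bound sampling variance or finite-time error.

If the features span the constant function, then $\bar x=\langle\mathbf 1,Lx\rangle=0$, and the ETD fixed point is also an RETD fixed point. The accuracy gaps therefore concern features that do not span a constant.

The extremal constructions use many states and large importance ratios. The example of Section 3.2 shows that the scale $c\asymp\sqrt H$ already appears with two states and ratios at most two. We do not claim that Theorem 2 is sharp outside its stated ranges.

## 6 Conclusions and future work

Regularized centering can improve the behavior-weighted error of the ETD fixed point only by a constant factor. For $\gamma\ge0.9$ and $c\ge2$, its effect on the emphatic error is governed by $\sqrt H/c$, and large possible gains come with comparable possible losses. Below $c=1$, and for discounts near one, stability can alternate arbitrarily often as $c$ increases.

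Two questions remain. The first is to find the exact emphatic-norm constants for the remaining values of $\gamma$ and $c$. The second is to determine which stability patterns occur at a fixed discount, or under a fixed bound on the importance ratios.

## Appendix A. Proofs of the Error Bounds

Reducing a worst-case question to a few inner products is in the spirit of performance estimation (Drori and Teboulle, 2014). Lemma 6(b) adapts the classical representation of a contraction by a backward shift (Sz.-Nagy and Foias, 1970).

### A.1 From linear models to finite MDPs

Fix $\gamma$. A *model* is a real inner-product space with a linear operator $L$ and a linear functional $z\mapsto\bar z$. It may also carry a second bilinear form $\langle\cdot,\cdot\rangle_\mu$.

A model is *approximable* if, for every finite list of its vectors, there is a sequence of two-action MDPs and policies as in Section 2, with corresponding lists of functions, along which all the numbers $\langle z,z'\rangle$, $\langle z,Lz'\rangle$ and $\bar z$ converge to their values in the model. If the second form is specified, we require the same of it.

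**Lemma 6.** *The following models are approximable.*

*(a) Give $\mathbb R^m$ the inner product $[b,b']=\frac1m\sum_i b_ib_i'$. Take square-summable sequences $z=(z_0,z_1,\dots)$ in $\mathbb R^m$, with*
$$
\langle z,z'\rangle=\sum_j[z_j,z_j'],\qquad (Lz)_j=z_j-az_{j+1},\qquad 
\bar z=[\mathbf 1,z_0],\qquad \langle z,z'\rangle_\mu=[z_0,z_0'] .
$$

*(b) Take Euclidean $\mathbb R^n$, with $L=I-aT$ and $\bar z=w^\top z$, for any matrix $T$ and vector $w$ satisfying $T^\top T+ww^\top\preceq I$.*

*Proof.* (a) All four forms are continuous, so by truncation we may assume that $z_j=0$ for $j>J$. Use states $(i,j)$ for $1\le i\le m$ and $0\le j\le J$, together with a state $o$.

The first action sends $(i,j)$ to $(i,j+1)$ for $j<J$, and sends $(i,J)$ and $o$ to $o$. The second action leads to $(i,0)$ with $i$ uniform. The target policy always takes the first action. The behavior policy takes it with probability $\varepsilon\in(0,1)$, so its chain is irreducible and aperiodic.

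As $\varepsilon\to0$, $d_\mu$ tends to the uniform distribution on the states $(i,0)$. Hence $f(i,j)\to\gamma^j/m$. Represent $z$ by the function equal to $a^{-j}z_j(i)$ at $(i,j)$ and to zero at $o$. Substitution gives the four stated limits.

(b) Multiplying $(T,w)$ by a factor slightly below one and then passing to the limit, we may assume that $T$ has operator norm below one. Let $E=(I-T^\top T-ww^\top)^{1/2}$. Let $Qz\in\mathbb R^{2n}$ have the entries $w^\top z\pm\sqrt n\,(Ez)_i$ for $1\le i\le n$. Then
$$
[\mathbf 1,Qz]=w^\top z,\qquad [Qz,Qz']=z^\top(I-T^\top T)z' .
$$
Send $z$ to the sequence $(QT^jz)_{j\ge0}$. By telescoping, this map preserves inner products. It also preserves $\bar z$ and turns $T$ into the backward shift. Part (a) now applies. ∎

**Lemma 7.** *Let $u,x$ belong to an approximable model, with $\langle u,Lu\rangle>\eta\bar u^2$. There are one-feature problems with positive definite $G(c)$, whose feature approximates $u$ and whose value function approximates $x$, such that*
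$$
\theta_{\rm ETD}\to\frac{\langle u,Lx\rangle}{\langle u,Lu\rangle},\qquad
\theta_c\to\frac{\langle u,Lx\rangle-\eta\bar u\bar x}{\langle u,Lu\rangle-\eta\bar u^2}.
$$
*In particular, if $u$, $x$ and $y=x+u$ satisfy (5) and $\bar u\bar x>0$, then the norms of the ETD and RETD errors converge to those of $x$ and $y$.*

*Proof.* Any function $v$ is the value function for the state reward $Lv$. The limits follow by solving the scalar fixed-point equations. Positive definiteness holds eventually because $\langle u,Lu\rangle-\eta\bar u^2>0$. Under (5), this quantity equals $\eta\bar u\bar x$, and the two limits are $0$ and $-1$. ∎

### A.2 Proof of Theorem 1

**The bounds.** By (2) and (5),
$$
\|u\|_\mu^2\le\kappa\,\bar u\bar y. \tag{7}
$$
Thus $\|u\|_\mu\le\kappa\|y\|_\mu$, and so $\|x\|_\mu\ge(1-\kappa)\|y\|_\mu$. This proves the upper bound.

The reflection $v\mapsto2\bar v\mathbf 1-v$ preserves $\|\cdot\|_\mu$. This gives Buzano's inequality
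$$
2\bar u\bar y-\langle u,y\rangle_\mu\le\|u\|_\mu\|y\|_\mu .
$$
Combining it with (7) and maximizing over $\|u\|_\mu$ yields the lower bound:
$$
\|x\|_\mu^2=\|y-u\|_\mu^2
\le\|y\|_\mu^2+2\|u\|_\mu\|y\|_\mu-\Bigl(\frac4\kappa-1\Bigr)\|u\|_\mu^2
\le\frac4{4-\kappa}\|y\|_\mu^2 .
$$

**Sharpness.** Use Lemma 6(a) with $m=2$ and the orthonormal vectors $\mathbf 1=(1,1)$ and $\mathbf j=(1,-1)$. Take $t\in(0,1)$ with $t\le\kappa$, and choose $\psi$ with $\cos^2\psi=t/\kappa$. Set
$$
y_0=\cos\psi\,\mathbf 1+\sin\psi\,\mathbf j,\qquad 
u_0=t(\cos\psi\,\mathbf 1-\sin\psi\,\mathbf j),\qquad x_0=y_0-u_0 .
$$
With $q=a/(1+\sigma)<a$, define
$$
u=(q^ju_0)_{j\ge0},\qquad x=\bigl(x_0,\ x_0/(a-q),\ 0,\ 0,\dots\bigr),\qquad y=x+u .
$$
Then $\langle u,Lx\rangle=[u_0,\,x_0-(a-q)x_1]=0$, and
$$
\langle u,Lu\rangle=t^2\,\frac{1-aq}{1-q^2}=\frac{1+\sigma}2\,t^2=\eta\bar u\bar y .
$$
Also $\bar u\bar x=t(1-t)\cos^2\psi>0$, so Lemma 7 applies. Finally,
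$$
\|y\|_\mu=1,\qquad \|x\|_\mu^2=1+2t-(4/\kappa-1)t^2 .
$$
The choice $t=\kappa/(4-\kappa)$ is admissible because $\kappa<2$, and it attains the lower bound. When $\kappa<1$, the choice $t=\kappa$ attains the upper bound. ∎

### A.3 Proof of Theorem 2 and Corollary 3

Let $\xi$ be either $-R_-$ or $R_+$, and put
$$
p=1-\sigma\xi>0,\qquad q=\sigma(\xi-1/\xi)>0 .
$$
Equation (6) says that
$$
\frac1p+\frac1q=2(1+c),\qquad\text{or equivalently}\qquad \eta(p+q)=2pq. \tag{8}
$$

**The bounds.** Let $z=pu+qy=(p+q)u+qx$. By (5) and (8),
$$
2\langle u,Lz\rangle=4pq\,\bar u\bar y\le(p\bar u+q\bar y)^2=\bar z^2 .
$$
Using (1) and completing the square in $Tz$,
$$
\|z\|^2\ge\|Tz\|^2+2\langle u,z\rangle-2a\langle u,Tz\rangle
\ge2\langle u,z\rangle-\gamma\|u\|^2 .
$$
Therefore $\|z-u\|^2\ge\sigma^2\|u\|^2$. Now $z-u=\sigma(\xi x-y/\xi)$ and $u=y-x$. The cross terms cancel, which leaves
$$
0\le\sigma^{-2}\|z-u\|^2-\|u\|^2=(\xi^2-1)\bigl(\|x\|^2-\xi^{-2}\|y\|^2\bigr). \tag{9}
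$$
Taking $\xi=-R_-$ gives the lower bound, and taking $\xi=R_+$ gives the upper bound.

**An equality case.** Define $\Delta=1+\sigma^2-2\sigma\xi$. Direct expansion gives
$$
\Delta=2p-\gamma=p(p+q)-q. \tag{10}
$$
We claim that the bound associated with $\xi$ is sharp whenever
$$
\Delta>0\qquad\text{and}\qquad \gamma\Delta(p-q)>2\sigma^2p^3. \tag{11}
$$
Assume (11), which in particular gives $p>q$. Set
$$
\ell=\frac{\sigma^2p}{\Delta},\qquad 
b=\frac1p\sqrt{\frac{(p+q)\ell}2},\qquad 
g=\Bigl(\frac{1-\ell}a,\ b\Bigr),\qquad g'=(a,\ 2pb).
$$
By (10) and (11),
$$
1-|g|^2=\frac{\sigma^2}{\Delta}\Bigl(\frac{p-q}{2p}-\frac{\sigma^2p^2}{\gamma\Delta}\Bigr)>0,
$$
and
$$
g\cdot g'=1+\frac{q\ell}p=\gamma+(p+q)\ell,\qquad |g'|^2=\gamma+2(p+q)\ell. \tag{12}
$$

Since $|g|<1$, there are linearly independent $u,z\in\mathbb R^2$ with
$$
|u|=1,\qquad u\cdot z=g\cdot g',\qquad |z|=|g'| .
$$
Define a matrix $C$ by $Cu=g$ and $Cz=g'$. It is a contraction, because
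$$
|\lambda u+\lambda'z|^2-|\lambda g+\lambda'g'|^2=\lambda^2(1-|g|^2)\ge0 .
$$
Let $h^\top$ and $w^\top$ be its two rows, and let $T=uh^\top$. Then $T^\top T+ww^\top=C^\top C\preceq I$, so Lemma 6(b) applies. In this model,
$$
\langle u,Lu\rangle=\ell,\qquad 
\langle u,Lz\rangle=g\cdot g'-\gamma=(p+q)\ell,\qquad 
\bar u=b,\qquad \bar z=2pb .
$$

Put $y=(z-pu)/q$ and $x=y-u$. Then $\langle u,Lx\rangle=0$ and $\bar y=pb/q$. By (8), $\eta\bar u\bar y=\ell$, so (5) holds. Moreover $\bar u\bar x=b^2(p/q-1)>0$.

By (12), $\|z-u\|^2=\sigma^2$. Hence (9) is an equality, and $\|y\|=|\xi|\,\|x\|$ with $x\ne0$. Lemma 7 proves the claim.

**Checking (11) for the lower bound.** Let $\gamma\ge0.9$, $c\ge1/2$ and $\xi=-R_-$. Then $1<p<2$ and $\Delta=2p-\gamma>p$. By (8), $1/q>2$, so $p-q>p/2$. Consequently
$$
\gamma\Delta(p-q)>0.45\,p^2>0.2\,p^3\ge2\sigma^2p^3 .
$$

**Checking (11) for the upper bound.** Let $\gamma\ge0.9$ and $c\ge2$. In the variable $t=\sigma\xi$, the left side of (6) is
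$$
\frac1{1-t}+\frac t{t^2-\sigma^2}.
$$
It tends to infinity as $t\downarrow\sigma$. At $t=0.46$ it is at most $1/0.54+0.46/0.1116<6$. Thus $R_+$ exists, and $t=\sigma R_+<0.46$.

Put $\beta=1-2t\in(0.08,1)$. Then $p=(1+\beta)/2$, $\Delta=\beta+\sigma^2>0$ and $p-q=\sigma^2/t+\beta$. By Cauchy–Schwarz,
$$
\gamma\Delta(p-q)\ge0.9\,\beta\sigma^2(1+t^{-1/2})^2>5.4\,\beta\sigma^2 .
$$
The inequality $5.4\beta>(1+\beta)^3/4=2p^3$ holds at $\beta=0.08$ and at $\beta=1$. By convexity it holds between them. This proves (11), and with it Theorem 2.

**The corollary.** In both cases $|R_\pm-1/R_\pm|=q/\sigma$ and $p>1/2$. By (8), $2c<1/q<2c+2$, which gives the stated inequalities. ∎

### A.4 Proof of Theorem 4

Rescale the rewards so that $e=v_\pi-\Pi_Fv_\pi$ has norm one. Write $y=e+\zeta v$, where $v\in\operatorname{span}\Phi$ is a unit vector. Define
$$
g=(\langle v,Tv\rangle,\ \bar v),\qquad 
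g'=(\langle v,Te\rangle,\ \bar e),\qquad k=(a,\ \eta g_2).
$$
Since $v$ and $e$ are orthonormal, (1) shows that the matrix $C$ with columns $g,g'$ is a contraction. Hence $|g|\le1$ and $(k\cdot g)^2+(k\cdot g')^2\le|k|^2$.

Equation (4) reads $\zeta(1-k\cdot g)=k\cdot g'$. Since $\eta\le1/2$,
$$
k\cdot g\le ag_1+\frac{1-g_1^2}2\le\frac{1+\gamma}2<1 .
$$
It follows that
$$
\zeta^2\le\frac{\gamma+\eta^2g_2^2-(k\cdot g)^2}{(1-k\cdot g)^2}. \tag{13}
$$

Increase $g_2^2$ and decrease $g_1$, keeping $k\cdot g=ag_1+\eta g_2^2$ fixed, until $|g|=1$. The right side of (13) does not decrease. On the unit circle, with $g_1=t$, its numerator is $(1-t^2)(a-\eta t)^2$. Since $\|y\|^2=1+\zeta^2$, the supremum is at most the stated expression.

Conversely, given a unit vector $g$, complete it to an orthogonal matrix $C$ with first column $g$. Let $h^\top,w^\top$ be the rows of $C$, and let $e_1,e_2$ be the standard basis. Apply Lemma 6(b) with $T=e_1h^\top$, and then Lemma 7 with feature $e_1$ and value function $e_2$. Its hypothesis holds because $k\cdot g<1$. In the limit, (13) is an equality.

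Finally, $at+\eta(1-t^2)$ equals $-a$ at $t=-1$ and $a>\gamma$ at $t=1$. It therefore equals $\gamma$ at some $t\in(-1,1)$. At that point the right side of (13) exceeds $(\gamma-\gamma^2)/(1-\gamma)^2=H-1$. ∎

## Appendix B. Proof of Theorem 5

### B.1 Tools

We use two standard results. The first is a special case of the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 1).

**KYP lemma.** *Let $W(\lambda)=\beta+C(\lambda I-A_0)^{-1}B$ be scalar, where all data are real and every eigenvalue of $A_0$ has negative real part. Suppose that $\operatorname{Re}W(i\omega)>1/2$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then some symmetric $X$ satisfies*
$$
\begin{bmatrix}A_0^\top X+XA_0&XB-C^\top\\ B^\top X-C&1-2\beta\end{bmatrix}\prec0. \tag{14}
$$

The upper-left block forces $X\succ0$, by Lyapunov's theorem. After a change of coordinates we may take $X=I$.

The second result follows from Hurwitz's theorem and compactness.

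**Persistence of values.** *Suppose that holomorphic functions on a domain converge locally uniformly to a nonconstant function. Then any compact subset of the image of the limit is eventually contained in their images.*

### B.2 Prescribing the pattern

Let $S,U\subset(1/2,1]$ be the images of $\mathcal C_s,\mathcal C_u$ under $c\mapsto1/(1+c)$. Let $\mathbb D$ be the open unit disc.

**Step 1: a polynomial with a prescribed image.** We construct a nonconstant complex polynomial $\Psi$ such that
$$
\Psi(\overline{\mathbb D})\subset\{\operatorname{Re}z>\tfrac12\}\setminus S,\qquad 
U\subset\Psi(\mathbb D),\qquad 
\Psi(1)=\beta+i\nu\ \text{ with }\beta>1,\ \nu>0. \tag{15}
$$
Cover $U$ by finitely many open intervals $I_j$ whose closures are pairwise disjoint and lie in $(t_0,2)\setminus S$, for some $t_0\in(1/2,1)$. Identifying $\mathbb C$ with $\mathbb R^2$, form the comb
$$
\Omega=\bigl((t_0,2)\times(1,3)\bigr)\cup\bigcup_j\bigl(I_j\times(-1,2)\bigr).
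$$
This is a polygonal Jordan domain containing $U$. Its closure avoids $S$ and lies in $\{\operatorname{Re}z>1/2\}$.

By the Riemann mapping theorem and Carathéodory's extension theorem, there is a conformal map from $\mathbb D$ onto $\Omega$ that extends to a homeomorphism of the closures and sends $1$ to $2+2i$. This map is a uniform limit of polynomials on $\overline{\mathbb D}$. Every sufficiently close polynomial satisfies (15), where the middle condition follows from persistence of values.

**Step 2: a real rational function.** Put
$$
r(\zeta)=\Psi\Bigl(\frac{\zeta-1}{\zeta+1}\Bigr)-\Psi(1),
$$
and let $r^*$ be $r$ with conjugated coefficients. For $\varepsilon>0$ define
$$
Z(\lambda)=\beta+\lambda+r\Bigl(\frac{\lambda-i\nu}{\varepsilon}\Bigr)+r^*\Bigl(\frac{\lambda+i\nu}{\varepsilon}\Bigr).
$$
This function has real coefficients. Its finite poles are $-\varepsilon\pm i\nu$, each of order $\deg\Psi$.

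On the closed right half-plane, $r(\zeta)=O(1/|\zeta|)$. For $\operatorname{Re}\lambda\ge0$ and small $\varepsilon$, there are therefore three cases, with uniform error terms.

- If $|\lambda-i\nu|\le\sqrt\varepsilon$, then $Z(\lambda)$ is within $O(\sqrt\varepsilon)$ of $\Psi(\overline{\mathbb D})$.
- If $|\lambda+i\nu|\le\sqrt\varepsilon$, it is within $O(\sqrt\varepsilon)$ of the complex conjugate of that set.
- Otherwise, $Z(\lambda)=\beta+\lambda+O(\sqrt\varepsilon)$.

So for small $\varepsilon$, on the closed right half-plane, $Z$ omits $S$ and has real part greater than $1/2$.

As $\varepsilon\to0$, $Z(i\nu+\varepsilon\zeta)$ converges to $\Psi((\zeta-1)/(\zeta+1))$ locally uniformly on $\operatorname{Re}\zeta>0$. By persistence of values, for small $\varepsilon$ the function $Z$ also takes every value of $U$ in the open right half-plane. Fix such an $\varepsilon$.

**Step 3: a matrix.** Take a minimal real realization
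$$
Z(\lambda)-\lambda=\beta+C(\lambda I-A_0)^{-1}B .
$$
Here $A_0$ has size $2\deg\Psi$ and eigenvalues $-\varepsilon\pm i\nu$. On the imaginary axis this function has the same real part as $Z$, and at infinity it equals $\beta>1$. The KYP lemma applies, so we may assume (14) with $X=I$.

Let $n=2\deg\Psi+1$, let $b$ be the last standard basis vector of $\mathbb R^n$, and put
$$
A=\begin{bmatrix}-A_0&-B\\ C&\beta\end{bmatrix}.
$$
Then (14) says that
$$
A+A^\top-bb^\top\succ0. \tag{16}
$$
A Schur complement gives
$$
\det(\lambda I+A-\eta bb^\top)=\det(\lambda I-A_0)\,\bigl(Z(\lambda)-\eta\bigr).
$$
By Step 2, $A-\eta bb^\top$ is stable for $\eta\in S$ and unstable for $\eta\in U$.

**Step 4: a key matrix.** For $\tau>0$, let
$$
G_\tau(c)=\begin{bmatrix}\tau A&\sqrt\tau\,b\\ \sqrt\tau\,b^\top&1+c\end{bmatrix}.
$$
As $\tau\to0$,
$$
\tau^{-n}\det\bigl(\tau\lambda I+G_\tau(c)\bigr)
=\det\begin{bmatrix}\lambda I+A&b\\ b^\top&1+c+\tau\lambda\end{bmatrix}
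\longrightarrow(1+c)\det(\lambda I+A-\eta bb^\top),
$$
uniformly for bounded $\lambda$ and $c\in[0,1]$. Thus $n$ eigenvalues of $G_\tau(c)/\tau$ converge to those of $A-\eta bb^\top$. The remaining eigenvalue of $G_\tau(c)$ tends to $1+c$, as the trace shows. By compactness, for all small $\tau$ the matrix $G_\tau(c)$ is stable on $\mathcal C_s$ and unstable on $\mathcal C_u$.

By (16), we can fix such a $\tau$ for which also
$$
(I-\tau A)^\top(I-\tau A)+\tau bb^\top
=I-\tau(A+A^\top-bb^\top)+\tau^2A^\top A\prec I .
$$

**Step 5: an MDP.** For every $\gamma$ sufficiently close to one, $T=(I-\tau A)/\sqrt\gamma$ and $w=\sqrt\tau\,b$ satisfy $T^\top T+ww^\top\preceq I$. Apply Lemma 6(b) to the standard basis, and use the resulting functions as features. Then
$$
\Phi^\top F\Phi\to I,\qquad \Phi^\top FL\Phi\to\tau A,\qquad \Phi^\top d_\mu\to\sqrt\tau\,b .
$$
So $\Phi$ eventually has full column rank, and $G(c)\to G_\tau(c)$ uniformly in $c$. Stability and instability are open conditions, and both parameter sets are compact. A sufficiently close approximation therefore has the required pattern. This proves part 1.

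### B.3 The number of features

For part 2, we have $S=\{1\}$ and $U=[2/3,10/11]$. Take
$$
\Psi(\zeta)=0.8+0.2i+0.25\,\zeta .
$$
Its image of $\overline{\mathbb D}$ is a disc in $\{\operatorname{Re}z\ge0.55\}$ that meets the real axis in $[0.65,0.95]$. Also $\Psi(1)=1.05+0.2i$. Hence (15) holds, and Steps 2–5 give a problem with $n=3$ features.

For part 3, with one feature $G(c)$ is symmetric. Stability is then equivalent to positive definiteness, which persists as $c$ increases.

With two features, let $A=\Phi^\top FL\Phi$, $b=\Phi^\top d_\mu$, $t=\operatorname{tr}A$ and $k=1+c\ge1$. By (2), $A$ has positive definite symmetric part, so $t>0$ and $\det A>0$. Applying (2) to each feature also gives $|b|^2\le2t$. Write $\det(\lambda I+G(c))=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, where
$$
a_2=k+t,\qquad a_1=kt+\det A-|b|^2,\qquad a_0=k\det A-b^\top\operatorname{adj}(A)\,b .
$$
By the Routh–Hurwitz criterion, $G(c)$ is stable exactly when $a_2$, $a_0$ and $a_2a_1-a_0$ are positive. The first two increase with $k$. The third has derivative $2tk+t^2-|b|^2>0$ for $k\ge1$. Stability therefore persists as $c$ increases. ∎
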